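# Exact Worst-Case Integral Gain of Average-Preserving Switching Networks, With Application to Consensus of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a switching consensus network can amplify an input whose integral is bounded. Suppose that the graphs share a left null vector $0<\gamma_1\le\dots\le\gamma_n$. The worst-case gain over all such graphs and all switching signals is then exactly

$$\prod_{k=1}^n\Big(1+\frac{\gamma_k}{\gamma_1+\dots+\gamma_k}\Big)-1,$$

with no assumption on connectivity, dwell time or the size of the weights. For balanced graphs this equals $n$. For a finite family of graphs with strongly connected union, the gain under arbitrary switching is either infinite or below $2^n-1$, and this threshold is sharp. For such families we also characterize finite gain under constant delays. As an application, Wang's adaptive controller for Lagrangian systems guarantees a consensus equilibrium under uniformly rooted switching if and only if the graphs share a left null vector. Otherwise, for suitable smooth potentials and initial conditions, the systems synchronize while escaping to infinity.

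## I. Introduction

Much of the distributed control of robots and vehicles rests on the linear consensus protocol, whose convergence under switching topology is well understood [1]–[3]. Agents with uncertain dynamics cannot execute this protocol exactly. Their collective motion then depends on how the network responds to the execution errors.

For uncertain Lagrangian systems with switching topology, passivity-based schemes require balanced graphs [4], and observer-based schemes exchange auxiliary states [5]. Wang [6] removed both requirements by a dynamic feedback that uses only physical variables; see also [7]–[9]. The resulting network obeys

$$\dot\xi=-L(t)\xi+\dot s,\tag{1}$$

where $L(t)$ is the Laplacian and the adaptive loops bound $s$, the integral of the input. The uniform integral-$\mathcal L_p$ stability introduced in [6] controls the disagreement in (1). It needs uniform asymptotic stability, and its constants depend on the convergence rate. The full system (1), however, is only marginally stable. For fixed graphs, integral-bounded-input bounded-output stability was used in [10] to locate the consensus equilibrium. For switching graphs, [6] states that the positions converge to a common value, but its theorems give only vanishing velocities and position differences. Errors also enter in the form (1) in quantized and event-triggered averaging [11], [12]. The error bounds there, like those for general disturbances [13], [14], involve the spectrum or the connectivity times of the network.

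Here we determine the worst-case gain from $s$ to $\xi$ for networks that preserve a positively weighted average. It is given by a product formula in the weights of that average. For balanced graphs the gain is $n$, and every connected undirected graph reaches this value when its links are activated one at a time. If the graphs preserve no common average, the gain is infinite for every periodic signal that uses them all. We show that this instability occurs in the actual adaptive closed loop of [6], with no external disturbance. Finally, for strongly connected unions, we identify the additional condition needed under constant communication delays.

The closest earlier results concern the length of unforced trajectories. Hendrickx and Tsitsiklis [15] proved that it is finite for cut-balanced systems, and we borrow their idea of following sorted partial sums. Chazelle [16] bounded it for bidirectional systems in discrete time. The constants in these arguments deteriorate as ratios of weights grow, whereas ours are exact and stay below $2^n$. The link between convergence and bounded variation of matrix products is studied in [17], and gossip limits that do not depend on the order of updates are studied in [18]. To our knowledge, the product formula, the matching lower bounds and the escape of the adaptive network are new.

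## II. Preliminaries

### A. Graph Theory

A graph on $\{1,\dots,n\}$, $n\ge2$, is given by weights $w_{ij}\ge0$ with $w_{ii}=0$, where $w_{ij}>0$ means that system $i$ senses system $j$. Its Laplacian is defined by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. If the graph contains a directed spanning tree, the left null space of $L$ is spanned by one nonnegative vector. This vector is positive if the graph is strongly connected [2].

Write $\gamma(A)=\sum_{i\in A}\gamma_i$. For a positive vector $\gamma$, call a graph *$\gamma$-balanced* if $\gamma^TL=0$. In that case, for every vertex set $A$,

$$\sum_{i\in A,\,j\notin A}\gamma_iw_{ij}=\sum_{i\notin A,\,j\in A}\gamma_iw_{ij}.\tag{2}$$

*Balanced* means $1_n$-balanced. A *link* $\{u,v\}$ is a $\gamma$-balanced graph in which exactly $w_{uv}$ and $w_{vu}$ are nonzero.

A switching signal selects $L(t)$ from a finite family $\mathcal G_S=\{L_1,\dots,L_N\}$ and has finitely many switches on bounded intervals. The union of the family has Laplacian $\sum_kL_k$. A signal is *uniformly rooted* if it satisfies the hypotheses of [6, Theorem 1]. That is, its dwell times lie between two positive constants, and time splits into intervals of bounded length on each of which the union of the active graphs contains a directed spanning tree.

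*Lemma 1 ([15, Theorem 1 and Proposition 1]):* Let $L(t)$ be measurable, locally bounded and $\gamma$-balanced for a fixed $\gamma>0$. Then every solution of $\dot x=-L(t)x$ converges. Its entries have a common limit if the pairs with $\int_0^\infty w_{ij}\,dt=\infty$ form a weakly connected graph.

### B. Equations of Motion of Lagrangian Systems

System $i$ has position $q_i\in\mathbb R^m$ and satisfies

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i.$$

All model functions are locally Lipschitz and have the usual properties [19].

*Property 1:* $M_i=M_i^T\ge\mu_iI$ for some $\mu_i>0$.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$, with $Y_i$ known and $\vartheta_i$ constant.

## III. Integral Gain With Switching Topology

With $\eta=\xi-s$, system (1) becomes

$$\dot\eta=-L(t)\xi,\qquad \xi=\eta+s,\tag{3}$$

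which makes sense for every bounded measurable $s$. In this section each agent is scalar. For a given $L(\cdot)$, let $G_i$ be the supremum of $|\xi_i(t)|$ over all $t\ge0$ and all inputs with $|s_j|\le1$ for every $j$, starting from $\eta(0)=0$. We call $G=\max_iG_i$ the *integral gain*.

Given $\gamma>0$, number the agents so that $\gamma_1\le\dots\le\gamma_n$. Set $S_0=0$, $P_0=1$ and

$$S_k=\sum_{l\le k}\gamma_l,\qquad P_k=\prod_{l\le k}\Big(1+\frac{\gamma_l}{S_l}\Big),\qquad d_k=P_k-P_{k-1}.$$

***Theorem 1:***

1. If $L(t)$ is measurable, locally bounded and $\gamma$-balanced, then
$$G_i\le P_n+1-2d_i\le P_n-1.\tag{4}$$
2. For each $i$, the supremum of $G_i$ over the signals that switch among links $\{1,2\},\dots,\{1,n\}$ equals $P_n+1-2d_i$. In particular, the worst-case integral gain is exactly $P_n-1$.
3. Let $\gamma=1_n$. For every connected undirected graph and every $i$, the supremum of $G_i$ over the signals that switch among the links of that graph equals $n$.
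4. If $L_1,\dots,L_N$ have no common nonzero left null vector, then $G=\infty$ for every periodic signal that uses all of them.

The proof rests on two propositions. The first bounds the length of a trajectory of the adjoint system.

*Proposition 1:* Let $L(t)$ be as in Theorem 1.1. Suppose that numbers $c_{lk}=c_{kl}\ge0$ and $a_l\ge0$ satisfy, for all $i\ne j$,

$$\frac{c_{ij}}{\gamma_i}+\frac{c_{ij}}{\gamma_j}-\sum_{k\ne i,j}\Big|\frac{c_{ik}}{\gamma_i}-\frac{c_{jk}}{\gamma_j}\Big|\ge a_i+a_j.\tag{5}$$

Let the row vector $p$ solve $\dot p=-pL(t)$ from the $i$-th unit vector. Then

$$\int_0^\infty\sum_la_l|\dot p_l|\,dt\le\sum_{k\ne i}\frac{c_{ik}}{\gamma_i}.\tag{6}$$

*Proof:* Put $x_l=p_l/\gamma_l$ and $W=\sum_{l<k}c_{lk}|x_l-x_k|$. The function $W$ is nonnegative and locally Lipschitz, and $W(0)$ is the right side of (6).

At almost every time, the differential equation holds and every $|x_l-x_k|$ is differentiable. Fix such a time, and relabel the agents for this instant so that $x_1\ge\dots\ge x_n$. Tied entries have equal derivatives, so ties may be broken arbitrarily. Hence

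$$\dot W=\sum_ly_l\dot p_l,\qquad y_l=\frac1{\gamma_l}\Big(\sum_{k>l}c_{lk}-\sum_{k<l}c_{lk}\Big).$$

Let $\phi_l=-(\dot p_1+\dots+\dot p_l)$, so that $\phi_0=\phi_n=0$. We have

$$\phi_l=\sum_{u\le l<v}\gamma_uw_{uv}x_u-\sum_{u\le l<v}\gamma_vw_{vu}x_v\ge0,$$

because the two sums have the same total weight by (2), and $x_u\ge x_l\ge x_v$.

Each $k\ne l,l+1$ enters $y_l$ and $y_{l+1}$ with the same sign. Thus (5) gives $y_l-y_{l+1}\ge a_l+a_{l+1}$. Summing by parts,

$$-\dot W=\sum_{l<n}\phi_l(y_l-y_{l+1})\ge\sum_la_l(\phi_{l-1}+\phi_l)\ge\sum_la_l|\dot p_l|.$$

Integration gives (6). ∎

The second proposition builds large excursions from small ones. Fix a collection of available links. For a vertex set $A$, the mean $m_A=\sum_{l\in A}\gamma_l\eta_l/\gamma(A)$ is preserved by links inside $A$.

For $r\in A$, let $f(A,r)$ be the supremum of the numbers $\varphi$ with the following property. From every initial state of (3), one can reach $\eta_r-m_A\ge\varphi$ by an input with $|s_j|\le1$ and a finite sequence of available links inside $A$, each active for unit time. By symmetry one can then also reach $\eta_r-m_A\le-\varphi$. Clearly $f(\{r\},r)=0$.

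*Proposition 2:* Let $A$ and $B$ be disjoint, let $r,u\in A$ and $v\in B$, and let the link $\{u,v\}$ be available. If the terms on the right are finite, then

$$f(A\cup B,r)\ge f(A,r)+\frac{\gamma(B)}{\gamma(A\cup B)}\big[f(A,u)+f(B,v)+2\big].\tag{7}$$

*Proof:* Let $D$ denote the bracket and fix $\epsilon>0$. While $m_A-m_B<D-3\epsilon$, repeat the following round.

- Use links inside $A$ to make $\eta_u\le m_A-f(A,u)+\epsilon$.
- Use links inside $B$ to make $\eta_v\ge m_B+f(B,v)-\epsilon$.
- Activate $\{u,v\}$ for unit time with $s_u=-1$ and $s_v=1$.

The first two steps preserve both means. The third starts with

$$\xi_v-\xi_u\ge D-(m_A-m_B)-2\epsilon>\epsilon,$$

and this difference decays at the rate $w_{uv}+w_{vu}$. So $\gamma_u\eta_u$ increases by at least a fixed positive multiple of $\epsilon$, and $\gamma_v\eta_v$ decreases by the same amount. After finitely many rounds, $m_A-m_B\ge D-3\epsilon$.

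Now use links inside $A$ to make $\eta_r\ge m_A+f(A,r)-\epsilon$. Since

$$m_A-m_{A\cup B}=\frac{\gamma(B)}{\gamma(A\cup B)}(m_A-m_B)$$

and $\epsilon$ is arbitrary, (7) follows. ∎

*Proof of Theorem 1:* *Part 1.* Let $\Phi$ be the transition matrix of $\dot x=-L(t)x$. Fix $t$, and let $p(\sigma)$ be the $i$-th row of $\Phi(t,t-\sigma)$. Then $\dot p=-pL(t-\sigma)$, and variation of constants gives

$$\xi_i(t)=s_i(t)+\int_0^t\dot p(\sigma)\,s(t-\sigma)\,d\sigma.\tag{8}$$

We apply Proposition 1 to $p$, with the Laplacian extended by zero for $\sigma>t$. Choose

$$a_l=1,\qquad c_{lk}=\gamma_l\gamma_k\,\rho_{\max(l,k)},\qquad \rho_k=P_{k-1}/S_k.$$

The definitions give

$$\gamma_k\rho_k=d_k,\qquad S_{k-1}\rho_k=P_{k-1}-d_k.\tag{9}$$

Since $\gamma_k\le\gamma_{k+1}$,

$$\frac{\rho_{k+1}}{\rho_k}=\frac{S_k+\gamma_k}{S_k+\gamma_{k+1}}\le1,\qquad \frac{d_{k+1}}{d_k}=\frac{1+S_k/\gamma_k}{1+S_k/\gamma_{k+1}}\ge1.$$

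In particular $d_k\ge d_1=1$.

Let $i<j$. The terms with $k>j$ in (5) vanish. By (9), the remaining terms add up to

$$\begin{aligned}
&S_{i-1}(\rho_i-\rho_j)+\sum_{i<k<j}\gamma_k(\rho_k-\rho_j)\\
&\quad=(P_{i-1}-d_i)+(P_{j-1}-P_i)-(P_{j-1}-d_j)+\gamma_i\rho_j\\
&\quad=d_j+\gamma_i\rho_j-2d_i.
\end{aligned}$$

Also $c_{ij}/\gamma_i+c_{ij}/\gamma_j=d_j+\gamma_i\rho_j$. The left side of (5) is therefore $2d_i\ge2$, as required. The right side of (6) is

$$S_{i-1}\rho_i+\sum_{k>i}d_k=P_n-2d_i.$$

Together with (8), this proves (4).

*Part 2.* Write $[k]=\{1,\dots,k\}$. Starting from $\eta(0)=0$ and setting $s_i=1$ at the end shows that $\sup G_i\ge1+f([n],i)$. Part 1 shows that $f$ is bounded above.

Apply (7) with $A=[k-1]$, $B=\{k\}$ and $r=u=1$. By induction,

$$f([k],1)\ge P_{k-1}-2+\frac{\gamma_k}{S_k}P_{k-1}=P_k-2.$$

For $i>1$, take $A=\{i\}$, $B=[i-1]$ and $v=1$. This gives

$$f([i],i)\ge\frac{S_{i-1}}{S_i}P_{i-1}=P_{i-1}-d_i.$$

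For $k>i$, take $A=[k-1]$, $B=\{k\}$, $u=1$ and $r=i$. This gives $f([k],i)\ge f([k-1],i)+d_k$. Hence $f([n],i)\ge P_n-2d_i$, which matches (4).

*Part 3.* Here $P_k=k+1$, so (4) reads $G_i\le n$. We show by induction that $f(C,r)\ge|C|-1$ for every connected vertex set $C$ and every $r\in C$. Deleting an edge from a spanning tree of $C$ splits it into connected sets $A\ni r$ and $B$. Then (7) yields

$$f(C,r)\ge|A|-1+\frac{|B|}{|C|}\,(|A|+|B|)=|C|-1.$$

*Part 4.* The ranges of $L_1,\dots,L_N$ span $\mathbb R^n$, so there are vectors $v_k$ with $\sum_kL_kv_k=-1_n$. Let $h$ be the period. Choose smooth $h$-periodic functions $\chi_k$ of mean one, with $\chi_k$ supported in the interior of the intervals on which $L_k$ is active. Put

$$\psi=\sum_k\chi_kv_k,\qquad \omega=1_n+\dot\psi+L(t)\psi.\tag{10}$$

Then $\omega$ is smooth and periodic with mean zero, so its primitive $s$ is bounded. The unbounded function $\xi=t1_n+\psi$ solves (1) with this $s$. It differs from the solution with $\eta(0)=0$ by an unforced solution, and unforced solutions are bounded. Thus $G=\infty$. ∎

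*Corollary 1:* Let the union of $\mathcal G_S$ be strongly connected. The integral gain is finite for every switching signal if and only if the graphs have a common nonzero left null vector. In that case $G\le P_n-1<2^n-1$, and no smaller constant than $2^n-1$ serves for all such families.

*Proof:* A common left null vector annihilates $\sum_kL_k$, so it can be taken positive. Apply Theorem 1. For sharpness, take $\gamma_k=R^k$ and let $R\to\infty$, so that $P_n\to2^n$. ∎

On balanced networks, the linear protocol is also optimal among all laws based on relative measurements.

*Corollary 2:* Let $|s_j|\le\delta$. If $L(t)$ is balanced and satisfies the connectivity condition of Lemma 1, then (3) gives $\limsup_{t\to\infty}|\xi_i-\xi_j|\le2n\delta$.

Conversely, replace $-L(t)\xi$ by any deterministic causal law, even a centralized one, that has global solutions and uses only the graphs and the differences $\xi_i-\xi_j$ along active edges. Then for some periodic undirected signal with connected union, some initial state and some $s$, we have $\limsup_{t\to\infty}|\xi_n-\xi_1|\ge2n\delta$.

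*Proof:* The first claim follows from Lemma 1 and (4) by superposition.

For the converse, cycle through the links $\{k,k+1\}$ and the empty graph. Let $\eta^0$ be a solution with $s=0$, and put $\eta_k^\pm=\eta_k^0\pm2k\delta$. While $\{k,k+1\}$ is active, take $s_k=\pm\delta$ and $s_{k+1}=\mp\delta$. The measurements are then those of $\eta^0$, so $\eta^+$ and $\eta^-$ are both solutions. While the graph is empty, take $s_n=\pm\delta$ and $s_1=\mp\delta$. At those times $\xi_n^\pm-\xi_1^\pm=\eta_n^0-\eta_1^0\pm2n\delta$, and one of the two signs proves the claim. ∎

*Remark 1:* Suppose that agent $n$ is a leader who senses nobody, and that the graph among the followers is always balanced. Then $G\le2n-1$. To see this, take $\gamma=(1,\dots,1,R)$, add the weights $w_{ni}=w_{in}/R$, and let $R\to\infty$ in (4) on each finite horizon.

*Remark 2:* The bound (4) also covers nonlinear protocols $\dot\eta=F(t,\eta+s)$. Let $F$ be continuously differentiable, with $\partial F_i/\partial x_j\ge0$ for $i\ne j$, $F(t,x+c1_n)=F(t,x)$ and $\gamma^TF=0$. By the mean value formula, the difference of two solutions satisfies (3) with a $\gamma$-balanced Laplacian. Hence $P_n-1$ bounds the incremental gain.

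## IV. Consensus With Switching Topology

Let $\alpha>0$, $\xi_i=\dot q_i+\alpha q_i$ and $s_i=\dot q_i-z_i$. The controller of [6] is

$$\begin{cases}
\dot z_i=-\alpha\dot q_i-\sum_jw_{ij}(t)(\xi_i-\xi_j),\\
\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\\
\dot{\hat\vartheta}_i=-\Gamma_iY_i^T(q_i,\dot q_i,z_i,\dot z_i)s_i,
\end{cases}\tag{11}$$

with $K_i$ and $\Gamma_i$ symmetric positive definite. The variables $\eta_i=z_i+\alpha q_i$ satisfy (3) in each coordinate. With $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$, the local loop is

$$M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta\vartheta_i.\tag{12}$$

Define

$$V_i=\tfrac12s_i^TM_is_i+\tfrac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i,\qquad \delta=\max_i\sqrt{2V_i(0)/\mu_i}.$$

The *nominal motion* $q^0$ is given, in each coordinate, by

$$\dot\xi^0=-L(t)\xi^0,\quad \dot q^0=-\alpha q^0+\xi^0,\quad \xi^0(0)=\eta(0),\quad q^0(0)=q(0).$$

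When $s(0)=0$, this is the motion that the network would have with exactly known parameters.

***Theorem 2:*** Let the union of $\mathcal G_S$ contain a directed spanning tree, and apply the controller (11).

1. Suppose that the graphs have a common left null vector $\gamma$, normalized by $\gamma^T1_n=1$. For every uniformly rooted signal, $\dot q_i\to0$ and
$$q_i\to q_c:=\sum_j\gamma_j\big[q_j(0)+z_j(0)/\alpha\big].$$
2. Suppose in addition that the union is strongly connected. Then for every switching signal, all positions converge, $\dot q_i\to0$, and
$$\sup_{t\ge0}|q_i(t)-q_i^0(t)|\le(P_n-1)\,\delta/\alpha.\tag{13}$$
All limits equal $q_c$ if the graphs that are active for infinite total time have a weakly connected union.
3. Suppose that the graphs have no common nonzero left null vector. Fix any $\alpha,K_i,\kappa_i>0$ and $\nu\in(0,1/2)$, and take $\Gamma_i=\kappa_iI_2$. Let the signal cycle through the graphs with a sufficiently long dwell time. Then there are one-degree-of-freedom systems $\ddot q_i+U_i'(q_i)=\tau_i$, with $U_i$ smooth and $U_i'$, $U_i''$ bounded, and initial conditions such that
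$$q_i-q_j\to0,\qquad \dot q_i\to0,\qquad \liminf_{t\to\infty}t^{-\nu}q_i(t)>0.$$

*Proof:* Properties 1–3 give $\dot V_i=-s_i^TK_is_i$. Thus $|s_i|\le\delta$, $s_i\in\mathcal L_2$, and $\hat\vartheta_i$ is bounded.

*Part 1.* By [6, Theorem 1], $q_i-q_j\to0$ and $\dot q_i\to0$. The equation

$$\dot z_i=-\alpha z_i-\alpha s_i-\sum_jw_{ij}(t)(\xi_i-\xi_j)$$

then gives $z_i\to0$. The quantity $\sum_j\gamma_j(z_j+\alpha q_j)$ is constant by (3), so $q_i\to q_c$.

*Part 2.* Now $\gamma>0$. Projecting (3) on an arbitrary unit vector of $\mathbb R^m$ and applying (4) gives $|\xi_i-\xi_i^0|\le(P_n-1)\delta$. Since $\dot q_i=-\alpha q_i+\xi_i$, we obtain (13).

The signal $\xi^0$ is bounded, so $q_i$, $\dot q_i$, $z_i$ and $\dot z_i$ are bounded and the solution is global. By (12), $\dot s_i$ is bounded. Together with $s_i\in\mathcal L_2$, this gives $s_i\to0$.

Let $\xi^1$ be the unforced solution starting from $\eta(t_1)$ at time $t_1$. By (4),

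$$\sup_{t\ge t_1}|\xi_i-\xi_i^1|\le(P_n-1)\max_j\sup_{t\ge t_1}|s_j|.$$

The right side tends to zero as $t_1\to\infty$, and each $\xi^1$ converges by Lemma 1. Hence $\xi_i$ converges, $q_i\to\xi_i(\infty)/\alpha$, and $\dot q_i\to0$. Under the connectivity condition, the entries of each $\xi^1$ have a common limit, and therefore so do those of $\xi$. Conservation of $\sum_j\gamma_j\eta_j$ identifies that limit as $\alpha q_c$.

*Part 3.* We prescribe the trajectory first and then recover the potentials. Let the dwell time be $T_D$. In (10), obtain each $\chi_k$ by stretching a fixed bump over the $k$-th dwell interval. Then $\sup|\psi|$ does not depend on $T_D$, and $|\dot\psi_i|\le1/2$ for large $T_D$. Fix such a $T_D$ and set

$$\lambda(t)=(t+t_0)^{\nu-1},\qquad \xi(t)=1_n\int_0^t\lambda(\sigma)\,d\sigma+\lambda(t)\psi(t).$$

Here $t_0$ is large, and the constants in $O(\cdot)$ below do not depend on it. Since $|\dot\lambda|\le\lambda/t_0$,

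$$\dot\xi_i=\lambda(1+\dot\psi_i)+\dot\lambda\psi_i\ge\lambda/4.$$

Moreover, $\dot\xi+L(t)\xi=\lambda\omega+\dot\lambda\psi$ is smooth. Define

$$s(t)=-\int_t^\infty(\lambda\omega+\dot\lambda\psi)\,d\sigma.$$

Because $\omega$ has a bounded primitive, integration by parts shows that this integral converges and that $s=O(\lambda)$. Also $\dot s,\ddot s=O(\lambda)$, and (1) holds.

Let $q_i$ solve $\dot q_i=-\alpha q_i+\xi_i$, with $q_i(0)$ chosen so that $\dot q_i(0)=\lambda(0)/\alpha$. Comparison in $\ddot q_i=-\alpha\dot q_i+\dot\xi_i$ gives, for $t_0\ge2/\alpha$,

$$\lambda/(4\alpha)\le\dot q_i=O(\lambda).\tag{14}$$

The next two derivatives of $q_i$ are also $O(\lambda)$. Put $z_i=\dot q_i-s_i$. Then the first equation of (11) holds, and $\dot z_i,\ddot z_i=O(\lambda)$.

For the system $\ddot q_i+U_i'(q_i)=\tau_i$, take $Y_i=[\dot z_i,\ U_i'(q_i)]$ and $\vartheta_i=[1,1]^T$. Write $\Delta\vartheta_i=[e_1,e_2]^T$ and drop the index $i$. The remaining closed-loop equations are

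$$\dot s=-Ks+e_1\dot z+e_2U'(q),\quad \dot e_1=-\kappa\dot zs,\quad \dot e_2=-\kappa U'(q)s.\tag{15}$$

Define successively

$$e_1=-\kappa\int_0^t\dot zs\,d\sigma,\qquad \varrho=\dot s+Ks-e_1\dot z,\qquad e_2=\Big(1-2\kappa\int_0^t\varrho s\,d\sigma\Big)^{1/2}.$$

Since $\nu<1/2$, we have $\int_0^\infty\lambda^2\to0$ as $t_0\to\infty$. For large $t_0$, therefore, $e_1$ is bounded, $\varrho,\dot\varrho=O(\lambda)$, and $1/2\le e_2\le2$.

By (14), $q$ is a smooth diffeomorphism from $[0,\infty)$ onto $[q(0),\infty)$. We may thus define

$$U'(q(t))=\varrho(t)/e_2(t),$$

and extend $U'$ smoothly so that it vanishes below $q(0)-1$. All three equations in (15) now hold.

The function $U'$ is bounded. So is $U''$, because the time derivative of $\varrho/e_2$ is $O(\lambda)$ while $\dot q\ge\lambda/(4\alpha)$. Finally, $\xi_i-\xi_j=O(\lambda)$ gives $q_i-q_j\to0$, and (14) gives the other two claims. ∎

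*Remark 3:* The signal in Part 3 is uniformly rooted. The example is consistent with [6, Theorem 1], but it shows that the hypotheses there do not imply convergence, or even boundedness, of the positions. The restriction $\nu<1/2$ is necessary: the proof in [6] gives $\dot q_i\in\mathcal L_2$, and hence $q_i=o(\sqrt t)$.

## V. Integral Gain With Communication Delays and Switching Topology

Let $T_{ij}\ge0$ be a constant delay from $j$ to $i$, the same in every graph. The delayed version of (11) considered in [6] leads to

$$\dot\eta=-\mathcal D\xi,\qquad \xi=\eta+s,\qquad (\mathcal D\xi)_i=\sum_jw_{ij}(t)\big[\xi_i(t)-\xi_j(t-T_{ij})\big].\tag{16}$$

The integral gain is defined as before, with $\xi=0$ for $t<0$.

***Theorem 3:*** Let the union of $\mathcal G_S$ be strongly connected. The integral gain of (16) is finite for every switching signal if and only if there is a vector $\gamma>0$ such that

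1. every graph is $\gamma$-balanced, and
2. for every $j$ and every $T>0$, the number $F_{j,T}=\sum_{i:\,T_{ij}=T}\gamma_iw_{ij}$ is the same in all graphs.

In that case, for every switching signal,

$$G\le\frac{\sum_j\gamma_j+\sum_{j,T}TF_{j,T}}{\min_j\gamma_j}.\tag{17}$$

*Proof:* *Sufficiency.* For each pair $(j,T)$ with $F_{j,T}>0$, replace the delay by a chain of $\ell$ auxiliary vertices with zero input. The first vertex senses $j$, and each later vertex senses its predecessor, always with weight $\ell/T$. Each agent $i$ with $T_{ij}=T$ senses the last vertex in place of $j$, with weight $w_{ij}(t)$.

Extend $\gamma$ by the value $TF_{j,T}/\ell$ on each vertex of this chain. By Conditions 1 and 2, all enlarged graphs are balanced with respect to the extended vector. The sum $S$ of its entries is the numerator of (17).

The choice $c_{lk}=\gamma_l\gamma_k$ and $a_l=\gamma_l$ satisfies (5) with equality. Only the original agents have inputs, so (6) and (8) give

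$$|\xi_i|\le1+\frac{S-\gamma_i}{\min_{j\le n}\gamma_j}\le\frac{S}{\min_{j\le n}\gamma_j}.$$

The chain convolves its input with a probability density of mean $T$ and variance $T^2/\ell$. For any fixed locally bounded input, its output therefore converges to the delayed input in $\mathcal L_1$ on bounded intervals. By Gronwall's inequality, the solutions converge to those of (16), uniformly on bounded intervals, as $\ell\to\infty$. This proves (17).

*Necessity.* Take an $h$-periodic signal that uses all graphs, with switching instants $t_k$ in one period. Choose $h$ and the $t_k$ so that the numbers $t_k-T$ are distinct modulo $h$, where $T$ ranges over zero and the distinct positive delays.

Consider the linear map that sends a smooth $h$-periodic $\psi$ to the mean of $\mathcal D\psi$. Suppose it is onto $\mathbb R^n$. Since $\mathcal D(t1_n)$ is periodic, we can choose $\psi$ so that $\xi=t1_n+\psi$ makes $\dot\xi+\mathcal D\xi$ periodic with mean zero. This is an unbounded response to a bounded $s$. Unforced solutions of (16) stay within the range of their initial data, so $G=\infty$.

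Finite gain therefore gives a vector $\gamma\ne0$ that annihilates the range of this map. Shifting the variable of integration, we find that

$$\sum_i\gamma_iw_{ij}(t+T_{ij})-\gamma_j\sum_kw_{jk}(t)=0\tag{18}$$

for every $j$ and almost every $t$. For $T>0$, the jump of the left side at $t_k-T$ equals the change of $F_{j,T}$ at the switch $t_k$. All these changes vanish, which is Condition 2. Equation (18) then reduces to $\gamma^TL(t)=0$. By strong connectivity of the union, $\gamma$ can be taken positive. ∎

*Remark 4:* For balanced graphs with one common positive delay, Condition 2 says that each agent has the same weighted degree in all graphs. Balance and regularity were assumptions of the passivity-based designs that [6] dispensed with. Weighted versions of them are exactly what finite integral gain requires.

## VI. Examples

Consider first six agents. The worst-case integral gain is $6$ for balanced graphs, however rarely the links are active. It is about $17.4$ for $\gamma=(1,2,4,8,16,32)$, and it approaches $63$ as the successive ratios in $\gamma$ grow.

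Next, let two agents sense each other in turn, so that

$$L_1=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad L_2=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.$$

Each graph has a directed spanning tree. Yet $L_1[0,1]^T+L_2[1,0]^T=-1_2$, so Theorems 1.4 and 2.3 apply. Each agent moves slightly ahead while it is being sensed, and the pair travels without bound.

Bidirectional sensing does not prevent this. On three agents, alternate between the path centered at agent 1 and the path centered at agent 2, with $w_{ij}$ equal to the reciprocal of the number of neighbors of $i$. The left null vectors are $(2,1,1)$ and $(1,2,1)$, so the gain is infinite. With unit weights on the same two paths, the gain is at most $3$.

## VII. Conclusion

We have computed the exact worst-case integral gain of switching networks that preserve a positively weighted average. For strongly connected unions, we have characterized finite gain with and without constant delays. For the adaptive controller (11) under uniformly rooted switching, a common left null vector is necessary and sufficient to guarantee a consensus equilibrium for all Lagrangian systems.

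The escaping trajectories use specially constructed potentials and initial conditions, and we do not claim that they are generic. We also leave open the exact gain with delays, and the characterization under arbitrary switching when the union has only a directed spanning tree.
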